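# The Price of Replay: Tight Limits on Harnessing Historical Data in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial Replay (Banerjee et al. 2022) warm starts any bandit algorithm by answering its queries from historical data for as long as the data last. One might expect a better base algorithm to give a better warm start. We show that the two goals conflict. With $K$ arms and horizon $T$, there is a dataset that lowers the minimax regret to $O(\sqrt T)$, but on which *every* minimax-optimal base algorithm still has regret $\Omega(\sqrt{KT})$. We determine the underlying trade-off for every dataset. Suppose the base algorithm must have regret at most $C\sqrt{(K-1)T}$ without data, and the least-sampled arm has $hT<T$ samples. For large $C$, the best regret attainable by replay is then of order
$$R^*+\sqrt{KT}\exp\Big(-\frac{(2+o(1))C^2}{1-h}\Big),$$
where $R^*$ is the minimax regret given the data. We also find the best competitive ratio of one base algorithm over all datasets of size at most $H$. It is $\Theta(\sqrt{\log(2+H/T)})$ for $K$-armed bandits. For linear bandits with a dependency among the arms it is $\Theta(\sqrt{1+H/T})$, which is no better than discarding the data.

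## 1. Introduction

Bandit algorithms are seldom deployed without prior data. A retailer has old sales records and a wildlife park has years of patrol logs, usually plentiful for some actions and scarce for others. Banerjee et al. (2022) introduced a simple way to use such data with any *base algorithm*. Their meta-algorithm, Artificial Replay, asks the base algorithm for an arm. If the history holds an unused sample of that arm, it hands over the sample and asks again. It spends an online round only when no such sample exists.

They also identify a property, *independence of irrelevant data* (IIData), under which Artificial Replay behaves exactly like Full Start, the policy that loads the whole history at the outset. Performance then rests on the base algorithm, and they recommend a regret-optimal one. Their example, MonUCB, has worst-case regret $O(\sqrt{KT\log T})$. Algorithms such as MOSS remove the logarithm, so they appear to be better choices still.

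### 1.1 How Minimax Base Algorithms Waste Data

Suppose one new arm is added to $K-1$ old arms with abundant history. Only one mean is unknown, so regret $O(\sqrt T)$ is possible.

Now replay this history through an algorithm whose regret without data is $O(\sqrt{KT})$. If the new arm beats the old ones by a large multiple of $\sqrt{K/T}$, the algorithm must usually give it half of the first $T$ pulls. A typical old arm is therefore examined only $O(T/K)$ times. If that arm were actually the best, the algorithm would miss it with constant probability. It would then pull the new arm $T/2$ times, and none of those pulls could be replayed. The history contains the samples that would expose the mistake, but the algorithm does not request them in time.

This example raises three questions:

- *How much regret must a base algorithm accept without data in order to benefit from a given dataset?*
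- *Can one base algorithm make Artificial Replay optimal for every dataset?*
- *Does the answer change when the arms are linearly related?*

### 1.2 Our Contributions

Our first contribution is a lower bound on the regret of Artificial Replay in terms of the base algorithm's regret without data (Theorem 1). It covers randomized algorithms, and even algorithms designed for the given sample counts.

Our second contribution is a construction that matches this bound for every dataset, including the leading constant in the exponent (Theorem 2). In the example above, a base algorithm with regret $\frac\alpha2\sqrt{KT\log K}$, for $0<\alpha\le1$, can reach replay regret $K^{(1-\alpha^2)/2+o(1)}\sqrt T$ and no less. So a logarithmic overhead like that of MonUCB is necessary, and removing it costs a factor $\sqrt K$.

Finally, we determine the optimal competitive ratio of Artificial Replay for $K$-armed bandits (Theorem 3) and for linear bandits with dependent features (Theorem 4). Throughout, a historical sample is used only when its own arm is proposed, as in the $K$-armed analysis of Banerjee et al.

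### 1.3 Related Work

**Historical Data and Bandits.** Shivaswamy and Joachims (2012) analyze a fully warm-started UCB. Cheung and Lyu (2024) and Sentenac et al. (2025) give minimax bounds, tight up to logarithmic factors, in terms of the sample counts. Chandak et al. (2026) study linear bandits. These lower bounds apply to all policies, so they do not isolate a cost of replay. The closest negative result we know is that of Agrawal et al. (2023), who show that one instantiation of Artificial Replay is suboptimal for best-arm identification. Our bounds concern regret and cover every base algorithm.

**Minimax Algorithms.** Regret $O(\sqrt{KT})$ is attained by MOSS (Audibert and Bubeck 2009), AdaUCB (Lattimore 2018) and Tsallis-INF (Zimmert and Seldin 2021). Theorem 1 applies to each of them. Our construction combines a MOSS-type bonus with the running minimum of MonUCB. Its analysis builds on Lattimore and Szepesvári (2020, Chapter 9).

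**Regret Trade-offs.** Low expected regret is known to force large simple regret (Bubeck et al. 2011) and heavy regret tails (Gerchinovitz and Lattimore 2016, Fan and Glynn 2021, Simchi-Levi et al. 2023). Our change of measure follows this line of work. A tail bound alone does not suffice here, because the history may absorb the mistaken pulls. We need the mistakes to fall on a prescribed arm whose data run out.

## 2. Preliminaries

### 2.1 Stochastic Bandit Model

There are $K\ge2$ arms with rewards in $[0,1]$, means $\mu_a$, best mean $\mu^*$ and gaps $\Delta_a=\mu^*-\mu_a$. We write $k=K-1$ and $\log^+x=\max\{0,\log x\}$. We use the reward stack model of Lattimore and Szepesvári (2020), in which each arm has an independent i.i.d. sequence of rewards $X_{a,1},X_{a,2},\dots$.

**Historical Data.** A *history* is a fixed vector of counts $\mathbf H=(H_1,\dots,H_K)$, and its *size* is $\sum_aH_a$. The dataset consists of the first $H_a$ entries of each stack $a$.

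**Online Structure.** A base algorithm $\Pi$ is any rule, possibly using a random seed, that maps a finite sequence of (arm, reward) pairs to a proposed arm. Its $i$-th proposal of arm $a$ is answered by $X_{a,i}$. Artificial Replay charges an online round for this proposal exactly when $i>H_a$, and it stops after $T$ online rounds. The sequence of proposals is thus the same for every history. The history determines which proposals are charged and when the run ends.

Let $Y_a$ be the number of online plays of arm $a$, and define
$$R_\Pi(\mathbf H)=\sup\ \mathbb E\sum_a\Delta_aY_a,$$
where the supremum is over reward distributions. We call $R_\Pi(\mathbf 0)$ the *cold-start regret*. If $\Pi$ satisfies IIData, our lower bounds also hold for Full Start, by Theorem 2 of Banerjee et al.

### 2.2 The Benchmark

Let $R^*(\mathbf H)$ be the minimax regret over all policies that see the dataset. Put
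$$\Phi(r)=\sum_ae^{-H_ar^2}.$$
Let $r_0$ be the unique positive root of $\Phi(r)=(1+Tr^2)/4$, and set $\epsilon^*=\min\{1,r_0\}$. Since $\Phi\le K$, we have $\epsilon^*\le2\sqrt{K/T}$.

**Lemma 1.** *$R^*(\mathbf H)=\Theta(T\epsilon^*)$, with universal constants.*

We use this lemma only as a yardstick. It is a form of the minimax bounds cited above without the logarithmic slack, and we prove it in Appendix A.1. Similar exponential weights appear in Gur and Momeni (2022).

## 3. The Trade-off Between Cold and Warm Starts

In this section $h=\min_aH_a/T$.

### 3.1 A Lower Bound for Every Base Algorithm

**Theorem 1 (Lower Bound for Artificial Replay).** *For every $\xi>0$ there is $c>0$ such that the following holds for all $K$, $T$ and $\mathbf H$ with $h<1$. If $R_\Pi(\mathbf 0)\le C\sqrt{kT}\le c(1-h)T$, then*
$$R_\Pi(\mathbf H)\ \ge\ c\,C\sqrt{kT}\,\exp\Big(-\frac{(2+\xi)C^2}{1-h}\Big).$$

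*Proof Sketch.* Make the least-sampled arm the best, by slightly more than $\delta=C\sqrt{k/T}/(1-h)$. With constant probability, the first $T$ proposals exhaust its history. They leave only about $n=(1-h)T/k$ proposals for a typical other arm. Raising that other arm just above the leader reduces the probability of this event by a factor of about $e^{-2n\delta^2}$. The full proof is in Appendix A.2.

The bound depends on the history only through its smallest count. No amount of data on the other arms weakens it.

### 3.2 A Matching Base Algorithm: MonMOSS

Fix $\eta\in(0,1/4]$ and an accuracy $\epsilon>0$. Let $\hat\mu_{a,i}$ be the mean of the first $i$ rewards of arm $a$.

> **Algorithm 1: Monotone MOSS, MonMOSS($\epsilon$)**
>
> 1. Give an unsampled arm the index $+\infty$. Give an arm with $n\ge1$ samples the index
> $$I_a(n)=\min_{1\le i\le n}\{\hat\mu_{a,i}+\beta(i)\},\qquad \beta(i)=\sqrt{\frac{1+\eta}{4i}\log^+\frac1{\epsilon^2i}}.$$
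> 2. Propose an arm of largest index, breaking ties in a fixed order. Observe its reward and repeat.

**Theorem 2 (Tightness).** *For every $\xi>0$ there is $C_0$ such that the following holds for all $K$, $T$, $C\ge C_0$ and $\mathbf H$ with $h<1$. Some deterministic base algorithm has $R_\Pi(\mathbf 0)\le C\sqrt{kT}$ and*
$$R_\Pi(\mathbf H)\ \le\ C_0\Big[R^*(\mathbf H)+\sqrt{kT}\exp\Big(-\frac{(2-\xi)C^2}{1-h}\Big)\Big].$$
*If $h\ge1$, the same holds without the exponential term.*

*Proof Sketch.* The first $hT$ proposals are always replayed, so we spend them on an algorithm that is safe for a cold start. We then switch to MonMOSS with a small accuracy parameter. In a cold start, its extra exploration is paid for over only $(1-h)T$ rounds. The full proof is in Appendix A.3.

Since $R_\Pi(\mathbf H)\ge R^*(\mathbf H)$, the two theorems give the characterization in the abstract. They also locate a threshold. For any fixed $h<1$, a minimax base algorithm gains at most a constant factor from the history. At $h=1$, a suitable one attains the history's full value.

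### 3.3 Case Studies

We first return to the example of Section 1.1.

**Corollary 1 (One New Arm).** *Let $H_1=0$ and $H_a=\lceil T\log K\rceil$ for $a\ge2$. Let $K\to\infty$ with $T/(K\log K)\to\infty$. Then $R^*(\mathbf H)=O(\sqrt T)$, and:*

1. *If $R_\Pi(\mathbf 0)=O(\sqrt{KT})$, then $R_\Pi(\mathbf H)=\Omega(\sqrt{KT})$.*
2. *For fixed $\alpha\in(0,1]$,*
$$\inf\Big\{R_\Pi(\mathbf H):R_\Pi(\mathbf 0)\le\tfrac\alpha2\sqrt{KT\log K}\Big\}=K^{(1-\alpha^2)/2+o(1)}\sqrt T.$$

The failure also occurs with balanced data. With $\lfloor T/2\rfloor$ samples of every arm, Lemma 1 gives $R^*=O(\sqrt{T\log K})$. Theorem 1 still gives $\Omega(\sqrt{KT})$ for every minimax base algorithm.

One may also ask that *no* history push the regret above $C\sqrt{kT}$. This caps the benefit of every dataset, however large.

**Corollary 2 (Bounded Harm Implies Bounded Gain).** *Replace the condition $R_\Pi(\mathbf 0)\le C\sqrt{kT}$ by $\sup_{\mathbf G}R_\Pi(\mathbf G)\le C\sqrt{kT}$. Then Theorems 1 and 2 hold for every history $\mathbf H$, with $h$ replaced by $0$.*

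## 4. Competitive Analysis of Artificial Replay

We now ask how well one base algorithm can serve all histories. It may know $K$, $T$ and a bound $H$ on the size of the history. Define
$$\rho=\inf_\Pi\ \max_{\mathbf H:\ \sum_aH_a\le H}\ \frac{R_\Pi(\mathbf H)}{R^*(\mathbf H)}.$$
Unrestricted policies have ratio $1$, since they can inspect the counts. Both theorems of this section are proved in Appendix A.4.

### 4.1 $K$-Armed Bandits

**Theorem 3.** *For $T\ge K$ and all $H\ge0$, we have $\rho=\Theta(\sqrt{\log(2+H/T)})$, with universal constants. This order is attained by MonMOSS$(\sqrt{K/(T+H)})$.*

In particular, no base algorithm has a bounded ratio over all histories, even for two arms and a fixed horizon. Some knowledge of $H$ is also essential. By Corollary 1, a constant ratio on the empty history forces a ratio $\Omega(\sqrt K)$ on a history of size $O(KT\log K)$.

### 4.2 Linear Bandits

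Let $\mu_a=\phi_a^\top\theta$ with unknown $\theta\in[0,1]^d$. We take the known features $\phi_a$ in the probability simplex, so that all means lie in $[0,1]$. Define $R_\Pi$, $R^*$ and $\rho$ over these instances. A subscript $\phi$ indicates constants that depend on the features, and hence on $K$.

**Theorem 4.** *Suppose $\phi_1,\dots,\phi_K$ are linearly dependent and not all equal. For every base algorithm and all integers $T,M\ge1$, there is a history, with $M$ samples of every arm except at most one, such that*
$$R^*(\mathbf H)=O_\phi(T/\sqrt M)\qquad\text{and}\qquad R_\Pi(\mathbf H)=\Omega_\phi(\sqrt T).$$
*Moreover, $\rho=\Theta_\phi(\sqrt{1+H/T})$.*

A dependency gives several ways to learn the same means. The base algorithm must choose among them without knowing which one the history supports.

## 5. Conclusion

The base algorithm's cold-start regret determines how much of a dataset's worst-case value Artificial Replay can recover. Minimax algorithms can lose a factor $\sqrt K$. More exploratory algorithms reduce the loss to $\sqrt{\log(2+H/T)}$, and no base algorithm does better.

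Coarser information relations, which Banerjee et al. use for continuous actions, can reveal to the base algorithm that a sample was replayed. Our bounds do not cover them. It remains open to (i) find the trade-off for such relations in metric and combinatorial bandits, and (ii) determine how coarse a relation must be to avoid Theorem 4.

## Appendix A. Omitted Proofs

We use the following standard inequality. Let $\mathbb P$ and $\mathbb P'$ be Bernoulli instances whose means lie in $[1/4,3/4]$ and differ by at most $\delta$. Let $E$ be determined by the seed, the stacks of the arms on which the instances agree, and a fixed set of at most $n$ other stack entries. Then
$$\mathbb P(E)^2\le e^{6n\delta^2}\,\mathbb P'(E).\tag{1}$$
This follows from Cauchy–Schwarz, since each entry has $\chi^2$-divergence at most $16\delta^2/3$.

### A.1 Section 2 Proofs

**Proof of Lemma 1.** The upper bound is Lemma 5 below with $\epsilon=\epsilon^*$ and $\eta=1/4$.

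For the lower bound, write $r=\epsilon^*$ and $\Phi=\Phi(r)$, so that $\Phi\ge(1+Tr^2)/4$. Put $w_a=e^{-H_ar^2}/\Phi$, $B=1024$ and $\delta=r/\sqrt{12B}$. Fix any policy.

*Case 1: some $w_a\ge1/B$.* Then $e^{-H_ar^2}\ge(1+Tr^2)/(4B)$, which gives $(H_a+T)r^2\le8B$. Let $\mathbb P_\pm$ give arm $a$ mean $(1\pm\delta)/2$ and all other arms mean $1/2$. Either $\mathbb P_-(Y_a>T/2)\ge1/2$, or (1) gives $\mathbb P_+(Y_a\le T/2)\ge e^{-4}/4$. In both cases the regret is $\Omega(T\delta)$.

*Case 2: all $w_a<1/B$.* Let $\mathbb P_0$ give every arm mean $1/2$, and let $\mathbb P_a$ raise arm $a$ by $\delta$. Put $n=\min\{T/2,B/r^2\}$ and $F_a=\{Y_a>n\}$. This event depends on only the first $H_a+\lfloor n\rfloor$ entries of stack $a$. Hence (1) gives
$$\mathbb P_a(F_a)^2\le2e^{H_ar^2/2}\,\mathbb P_0(F_a).$$
We also have
$$w_ae^{H_ar^2/2}=\sqrt{w_a/\Phi}\le\min\Big\{\frac2{\sqrt B},\frac4{Tr^2}\Big\},\qquad\sum_a\mathbb P_0(F_a)\le\frac Tn=\max\Big\{2,\frac{Tr^2}B\Big\}.$$
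Therefore $\sum_aw_a\mathbb P_a(F_a)^2\le8/\sqrt B=1/4$. Some arm has $\mathbb P_a(F_a)\le1/2$, and the regret under that $\mathbb P_a$ is at least $T\delta/4$. ∎

### A.2 Section 3.1 Proofs

The next lemma transfers a guarantee under one history into a lower bound under another.

**Lemma 2.** *Let $\eta\in(0,1/2]$, $u\in(0,1]$ and $m\ge0$. Let $b$ be an arm and $S$ a nonempty set of other arms. Suppose the histories $\mathbf G$ and $\mathbf H$ satisfy*
$$H_b\le G_b+(1-u)T,\qquad G_j\le\min\{m,H_j\}\quad\text{for all }j\in S.$$
*If $R_\Pi(\mathbf G)\le R\le\eta uT/8$, then*
$$R_\Pi(\mathbf H)\ge\eta^4e^{-1/\eta^3}R\,\exp\Big(-\frac2{(1-\eta)^8}\Big(\frac R{uT}\Big)^2\Big(m+\frac{uT}{|S|}\Big)\Big).$$

**Proof.** Put $\delta=R/((1-\eta)^3uT)$, so that $\delta\le\eta$. Let $\mathbb P$ be the Bernoulli instance in which every arm other than $b$ has mean $(1-\delta)/2$, and arm $b$ is better by $(1-\eta)\delta$.

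*Step 1: a likely event.* Let $Y_a$ count online plays under the history $\mathbf G$, and put $Y=\sum_{a\ne b}Y_a$. The regret bound gives $\mathbb EY\le(1-\eta)^2uT$. By Markov's inequality, $Y\le(1-\eta)uT$ with probability at least $\eta$. On that event, at least $\eta|S|$ arms $j\in S$ have $Y_j\le uT/|S|$. So for some fixed $j\in S$, the event
$$E=\{Y\le(1-\eta)uT,\ \ Y_j\le uT/|S|\}$$
has $\mathbb P(E)\ge\eta^2$.

*Step 2: change of measure.* Let $\mathbb P'$ raise the mean of arm $j$ to $(1+\delta)/2$. Put $n=G_j+\lfloor uT/|S|\rfloor$. The event $E$ fails as soon as arm $j$ is proposed $n+1$ times in the run under $\mathbf G$. It therefore depends on stack $j$ only through the first $n$ entries.

Let $W$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ on these entries, and put
$$\lambda=\log\frac{1+\delta}{1-\delta}\le\frac{2\delta}{1-\eta}.$$
Under $\mathbb P$, the variable $W$ has mean $n\delta\lambda$ and variance at most $n\lambda^2$. With $x=\delta\sqrt n$, Cauchy–Schwarz gives
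$$\mathbb E[W\mid E]\le n\delta\lambda+\frac{\lambda\sqrt n}\eta\le\frac{2x^2+2x/\eta}{1-\eta}\le\frac{2x^2}{(1-\eta)^2}+\frac1{\eta^3}.$$
The last step uses $2x/\eta\le2\eta x^2+1/(2\eta^3)$. By Jensen's inequality,
$$\mathbb P'(E)=\mathbb E[e^{-W}\mathbf 1_E]\ge\eta^2\exp\Big(-\frac{2n\delta^2}{(1-\eta)^2}-\frac1{\eta^3}\Big).$$

*Step 3: regret under $\mathbf H$.* Run both histories on the same stacks and seed, and suppose $E$ holds.

- Suppose the run under $\mathbf H$ makes at least as many proposals as the run under $\mathbf G$. Then it proposes $b$ at least $G_b+T-Y$ times. At least $uT-Y\ge\eta uT$ of these proposals are online.
- Otherwise, since $H_j\ge G_j$, it plays $j$ online at most $Y_j\le(1-\eta)T$ times.

In both cases, at least $\eta uT$ online rounds go to arms other than $j$. Each such arm has gap at least $\eta\delta$ under $\mathbb P'$. Thus
$$R_\Pi(\mathbf H)\ge\eta^2uT\delta\,\mathbb P'(E)\ge\eta^2R\,\mathbb P'(E).$$
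Substituting the value of $\delta$ and using $n\le m+uT/|S|$ finishes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\mathbf G=\mathbf 0$, $m=0$, $u=1-h$ and $R=C\sqrt{kT}$. Let $b$ minimize $H_b$, and let $S$ contain all other arms. The exponent becomes $-2C^2/((1-\eta)^8(1-h))$. Choose $\eta$ so that $2(1-\eta)^{-8}\le2+\xi$. ∎

### A.3 Section 3.2 and 3.3 Proofs

Consider the infinite sequence of proposals made by MonMOSS($\epsilon$). Fix an optimal arm $a^*$, and for each suboptimal arm $a$ define
$$Z=\Big(\mu^*-\inf_nI_{a^*}(n)\Big)^+,\qquad\kappa_a=\min\{n\ge1:I_a(n)<\mu^*-\eta\Delta_a\}.$$
Also put
$$A=\frac{1+\eta}{2(1-2\eta)^2},\qquad D=2+\frac1{2\eta^2},\qquad\psi(\Delta)=D+A\log^+\frac\Delta\epsilon.$$
Note that $1/2\le A\le5/2\le D$, and that $A\to1/2$ as $\eta\to0$.

If $\eta\Delta_a\ge Z$, arm $a$ is proposed at most $\kappa_a$ times, because its index then stays below that of $a^*$. Take any collection of at most $n$ proposals, of which $Y_a$ are for arm $a$. For every $\omega>0$,
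$$\sum_a\Delta_aY_a\le n\omega+\frac{nZ}\eta+\sum_{a:\ \Delta_a>\omega,\ \eta\Delta_a\ge Z}(\Delta_a-\omega)Y_a.\tag{2}$$
In the last sum, $Y_a\le\kappa_a$. If the collection consists of the online plays under $\mathbf H$, then moreover $Y_a\le\min\{T,(\kappa_a-H_a)^+\}$.

**Lemma 3.** *We have $\mathbb EZ=O_\eta(\epsilon)$ and $\mathbb E\kappa_a\le\psi(\Delta_a)/\Delta_a^2$. For integers $n\ge\psi(\Delta_a)/\Delta_a^2$, we have $\mathbb P(\kappa_a>n)\le e^{-2n\eta^2\Delta_a^2}$.*

**Proof.** Let $\gamma=1+\eta/2$, $p=(1+\eta)/\gamma>1$ and $w_j=\epsilon\gamma^{(j+1)/2}$. If $Z>x>0$, there are $j\ge0$ and $i\in[\gamma^j,\gamma^{j+1})$ with
$$i(\mu^*-\hat\mu_{a^*,i})>i\beta(i)+ix\ge\sqrt{\tfrac{1+\eta}2\gamma^j\log^+(1/w_j)}+\gamma^jx.$$
By Hoeffding's maximal inequality, for each $j$ this has probability at most $\min\{1,w_j\}^pe^{-2\gamma^{j-1}x^2}$. Summing over $j$ and integrating over $x$ gives
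$$\mathbb EZ\le\gamma\epsilon\sum_{j\ge0}\min\{w_j^{p-1},w_j^{-1}\}=O_\eta(\epsilon),$$
because the $w_j$ form a geometric sequence.

Now write $\Delta=\Delta_a$ and $n_0=(1+A\log^+(\Delta/\epsilon))/\Delta^2$. For $n\ge n_0$,
$$\beta(n)^2\le\frac{(1+\eta)\log^+(\Delta/\epsilon)}{2n}\le(1-2\eta)^2\Delta^2.$$
So $\kappa_a>n$ implies $\hat\mu_{a,n}\ge\mu_a+\eta\Delta$, and Hoeffding's inequality gives the tail bound. Summing the tail gives $\mathbb E\kappa_a\le n_0+1+1/(2\eta^2\Delta^2)\le\psi(\Delta)/\Delta^2$. ∎

**Lemma 4.** *Let $n\ge1$, $\ell\ge1$ and $\epsilon\ge e^{-\ell}\sqrt{k/n}$. The expected total gap of any collection of at most $n$ proposals, even one chosen in hindsight, is at most*
$$\sqrt{A\ell kn}+O_\eta(\sqrt{kn}+n\epsilon).$$

**Proof.** Use (2) with $\omega=\frac12\sqrt{A\ell k/n}$. For $\Delta>\omega$ we have
$$\psi(\Delta)\le\psi(\omega)+A\log\frac\Delta\omega,\qquad\frac{\Delta-\omega}{\Delta^2}\le\frac1{4\omega},\qquad\frac{\log(\Delta/\omega)}\Delta\le\frac1\omega.$$
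By Lemma 3, each of the at most $k$ suboptimal arms therefore contributes at most $(\psi(\omega)+4A)/(4\omega)$ in expectation. Since $\omega/\epsilon\le e^\ell\sqrt\ell$, we have $\psi(\omega)\le A\ell+O_\eta(\sqrt\ell)$. The total is at most
$$n\omega+\frac{kA\ell}{4\omega}+O_\eta\Big(\frac{k\sqrt\ell}\omega+n\epsilon\Big),$$
which is the stated bound. ∎

**Lemma 5.** *For any history, let $r=\max\{\epsilon,\epsilon^*\}$. Then MonMOSS($\epsilon$) satisfies*
$$R_\Pi(\mathbf H)=O_\eta\Big(Tr\sqrt{1+\log(r/\epsilon)}\Big).$$

**Proof.** The claim is trivial if $r\ge1$. Otherwise $\Phi(r)\le(1+Tr^2)/4$.

Choose $B=B(\eta)\ge1/\eta$ with $D+A(2+\log B)\le B^2/2$. Put $\Lambda=1+\log(r/\epsilon)$ and $\omega=Br\sqrt\Lambda$. Since $\log(\omega/\epsilon)\le(2+\log B)\Lambda$, we have $\psi(\omega)\le\omega^2/(2r^2)$. The function $\psi(\Delta)/\Delta$ is decreasing, so every arm with $\Delta_a>\omega$ satisfies
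$$\Delta_a\mathbb E\kappa_a\le\frac\omega{2r^2},\qquad\frac{\psi(\Delta_a)}{\Delta_a^2}\le\frac1{2r^2},\qquad\eta\Delta_a\ge r.$$
We split the last sum in (2) into two groups.

*Arms with $H_a<1/(2r^2)$.* Each adds more than $1/2$ to $\Phi(r)$. If any such arm exists, then $Tr^2>1$, and their number is at most $2\Phi(r)\le Tr^2$. Together they contribute at most $T\omega/2$.

*Arms with $H_a\ge1/(2r^2)$.* By Lemma 3, such an arm contributes at most
$$\Delta_a\sum_{n=H_a}^{H_a+T-1}e^{-2n\eta^2\Delta_a^2}\le e^{-H_ar^2}\min\Big\{T\Delta_ae^{-\eta^2\Delta_a^2/(2r^2)},\frac1{\eta^2\Delta_a}\Big\}\le e^{-H_ar^2}\,\frac r\eta\min\{T,r^{-2}\}.$$
Since $\Phi(r)\min\{T,r^{-2}\}\le T/2$, these arms also contribute at most $T\omega/2$ in total.

The regret is thus at most $2T\omega+T\,\mathbb EZ/\eta=O_\eta(T\omega)$. ∎

**Proof of Theorem 2.** Suppose $h<1$, and put
$$u=1-h,\qquad\ell=\frac{(1-\eta)^2C^2}{Au},\qquad\epsilon=\max\Big\{\epsilon^*,\ e^{-\ell}\sqrt{\frac k{uT}}\Big\}.$$
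We take $C_0$ large in terms of $\eta$, so that $\ell\ge1$ and $\eta C^2\ge1$.

The algorithm $\Pi$ first runs MonMOSS($\sqrt{k/T}$) for $hT$ proposals and stores the rewards. It then starts a fresh copy of MonMOSS($\epsilon$). It answers the copy from the stored rewards, in order, whenever possible, and otherwise passes the proposal on. In both cases the copy's $i$-th proposal of arm $a$ receives $X_{a,i}$.

*Cold start.* By Lemma 4 with $n=T$ and $\ell=1$, the first stage costs $O_\eta(\sqrt{kT})$. The second stage plays $uT$ of the copy's proposals, and $uT\epsilon=O(\sqrt{kT})$. Applying Lemma 4 again gives
$$R_\Pi(\mathbf 0)\le\big((1-\eta)C+O_\eta(1)\big)\sqrt{kT}\le C\sqrt{kT}.$$

*Warm start.* Every arm has at least $hT$ historical samples, so the whole first stage is replayed. The online plays are then exactly those of Artificial Replay with MonMOSS($\epsilon$). Lemmas 5 and 1 give
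$$R_\Pi(\mathbf H)=O_\eta(T\epsilon)=O_\eta\big(R^*(\mathbf H)+\sqrt{kT}\,u^{-1/2}e^{-\ell}\big).$$
Finally, $u^{-1/2}\le e^{\eta C^2/u}$, and we can choose $\eta$ so that $(1-\eta)^2/A-\eta\ge2-\xi$.

If $h\ge1$, let the first stage last $T$ proposals and take $\epsilon=\epsilon^*$. A cold start never reaches the second stage, and the warm-start analysis gives $O_\eta(R^*(\mathbf H))$. ∎

**Proof of Corollary 1.** At $r^2=8/T$ we have $\Phi(r)\le2<(1+Tr^2)/4$, so $R^*=O(\sqrt T)$. Part 1 is Theorem 1 with $h=0$ and $C$ constant. For part 2, apply Theorems 1 and 2 with $C^2=\alpha^2K\log K/(4k)$ and arbitrarily small $\xi$. ∎

**Proof of Corollary 2.** For the lower bound, fix any arm $b$. Apply Lemma 2 with $u=1$, $m=0$, $G_b=H_b$, and $G_j=0$ on the set $S$ of all other arms.

For the upper bound, use MonMOSS($\epsilon$) alone, with $\epsilon$ as in the proof of Theorem 2 for $u=1$. Lemma 4 bounds its regret by $C\sqrt{kT}$ under every history. Lemma 5 gives the bound under $\mathbf H$. ∎

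### A.4 Section 4 Proofs

Here MonMOSS uses $\eta=1/4$.

**Proof of Theorem 3.** *Upper bound.* Let $\epsilon^2=K/(T+H)\le1$ and $x=H/(T+H)$. For any history of size at most $H$, Jensen's inequality gives
$$\Phi(\epsilon)\ge Ke^{-x}\ge\frac{K(1-x)}2+\frac K{2e}\ge\frac{1+T\epsilon^2}4.$$
Hence $\epsilon\le\epsilon^*\le2\sqrt{K/T}=2\epsilon\sqrt{1+H/T}$. Now apply Lemmas 5 and 1.

*Lower bound.* Since $\rho\ge1$, we may assume that $Q=H/T$ exceeds a large absolute constant. Put
$$L=\log Q,\quad m=\lceil L\rceil,\quad M=\lfloor H/K\rfloor,\quad s=\min\{K-1,\lceil T/L\rceil\},\quad\tau=m+T/s.$$
Then $M\ge QT/(2K)\ge m$ and $L\le\tau\le4LT/K$. Let $\mathbf H$ have $M$ samples of every arm. Obtain $\mathbf G$ from it by lowering the count to $m$ on a set $S$ of $s$ arms.

For $\mathbf G$, take $r^2=40/\tau$. We bound $\Phi(r)$ in two parts.

- If $T\ge L$, then $\tau\le5T/s$, so $s\le Tr^2/8$. If $T<L$, then $s=1$ and $mr^2\ge20$. In both cases $se^{-mr^2}\le(1+Tr^2)/8$.
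- We have $Mr^2\ge5Q/L$ and $Tr^2\ge10K/L$. So $Ke^{-Mr^2}\le K/L\le Tr^2/8$.

Thus $\epsilon^*\le r$, and Lemma 1 gives $R^*(\mathbf G)=O(T/\sqrt\tau)$.

For $\mathbf H$, take $r^2=\log(4Q)/M$. Then $\Phi(r)=K/(4Q)\le Tr^2/4$. Since $1/M\le8L/(Q\tau)$, Lemma 1 gives
$$R^*(\mathbf H)=O\big(TLe^{-L/2}/\sqrt\tau\big).$$

Set $R=\frac T{64}\sqrt{L/\tau}\le T/64$. If $R_\Pi(\mathbf G)>R$, the ratio at $\mathbf G$ is $\Omega(\sqrt L)$. Otherwise, Lemma 2 with $\eta=1/2$, $u=1$ and any $b\notin S$ gives $R_\Pi(\mathbf H)=\Omega(Re^{-L/8})$. The ratio at $\mathbf H$ is then $\Omega(e^{3L/8}/\sqrt L)$, which is also $\Omega(\sqrt L)$. ∎

**Proof of Theorem 4.** Let $\mathcal D$ be the nonempty set of arms whose feature lies in the span of the other features. Let $V=\{(\phi_a^\top\theta)_a:\theta\in\mathbb R^d\}$. This space contains $\mathbf 1$ and the unit vector of each arm outside $\mathcal D$. It therefore contains the indicator vector $\mathbf 1_{\mathcal D}$.

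*Step 1: instances.* For each arm $a$ there is $v^a\in V$, supported on $\mathcal D$, with $v^a_a<\max_bv^a_b$. If some arm lies outside $\mathcal D$, take $-\mathbf 1_{\mathcal D}$ for $a\in\mathcal D$ and $\mathbf 1_{\mathcal D}$ for $a\notin\mathcal D$. If every arm lies in $\mathcal D$, use a parameter that separates $\phi_a$ from a different feature.

Rescale $v^a$ so that it comes from a parameter with $\|\theta\|_\infty\le1$. For $|\delta|\le1/4$, the vector $\frac12\mathbf 1+\delta v^a$ is then a valid vector of means in $[1/4,3/4]$.

*Step 2: histories.* For $a\in\mathcal D$, let $\mathbf H^a$ have no samples of $a$ and $M$ samples of each other arm. For $a\notin\mathcal D$, let it have $M$ samples of every arm. In either case, each feature is a linear combination of sampled features. The same combination of empirical means estimates that arm's mean with standard deviation $O_\phi(M^{-1/2})$. Playing the arm with the largest estimate gives $R^*(\mathbf H^a)=O_\phi(T/\sqrt M)$.

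*Step 3: the lower bound.* Let $n=\lceil T/K\rceil$. Run $\Pi$ until, for the first time, some arm $a$ has been proposed $H^a_a+n$ times. Let $E_a$ be the event that this arm is $a$. When all arms are Bernoulli$(1/2)$, some $E_a$ has probability at least $1/K$.

This event depends on at most $n$ entries of each stack in $\mathcal D$. By (1), it still has probability $\Omega_\phi(1)$ under the means $\frac12\mathbf 1+v^a/(4\sqrt T)$.

On $E_a$, the history $\mathbf H^a$ leaves $n$ of the proposals of $a$ uncovered, and at most $n-1$ proposals of each other arm. These number at most $K(n-1)+1\le T$, so all of them are played within the horizon. Arm $a$ has gap $\Omega_\phi(T^{-1/2})$, and hence $R_\Pi(\mathbf H^a)=\Omega_\phi(\sqrt T)$.

*Step 4: the ratio.* If $H\ge KT$, taking $M=\lfloor H/K\rfloor$ gives $\rho=\Omega_\phi(\sqrt{1+H/T})$. If $H<KT$, the same bound follows from $\rho\ge1$.

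For the upper bound, Lemma 4 shows that MonMOSS($\sqrt{k/T}$) has regret $O_\phi(\sqrt T)$ under every history. It remains to show that $R^*(\mathbf H)=\Omega_\phi(T/\sqrt{T+H})$.

Consider the two Bernoulli instances with means $\frac12\mathbf 1\pm\delta v^1$, where $\delta=1/(4\sqrt{T+H})$. The two gaps of any arm sum to $\delta(\max_bv^1_b-\min_bv^1_b)=\Omega_\phi(\delta)$. Assign each arm to an instance in which its gap is larger. Let $F$ be the event that at least half the rounds go to arms assigned to the first instance.

The event $F$ depends on at most $H+KT$ stack entries. So either $F$ has probability at least $1/2$ in the first instance, or by (1) its complement has probability $\Omega_\phi(1)$ in the second. In both cases the regret is $\Omega_\phi(T\delta)$. ∎
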